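# The Cost of Certifying Statistical Similarity in Distributed Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to certify statistical similarity, that is, how to compute an upper bound on the difference between the server and global Hessians that is valid on a ball of radius $R$ for any split of the data. We treat logistic regression with unit-norm features. Evaluating the two Hessians at $\delta^{-O(1+R^2)}\sqrt d$ random points gives a bound that is valid with high probability and is at most six times the true global mismatch plus $\delta$. For IID data and fixed $R$, this certifies the rate $\widetilde O(n^{-1/2})$ in polynomial time, where $n$ is the local sample size. Under randomized Gap-ETH, the exponent $R^2$ in the guarantee for arbitrary splits is optimal up to a constant factor. If continuous LWE is exponentially hard, then for large $R$ certificates of a fixed polynomial cost cannot decay faster than $n^{-O(1/R)}$, even on IID data. Finally, for two nodes with unlimited local computation, in logarithmic dimension and with $R$ between $\log n$ and $\mathrm{poly}(n)$, verifying similarity at a level $\tau$ above the sampling noise takes $\widetilde\Theta(1+1/(n\tau^4))$ bits.

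## 1. Introduction

We consider the distributed logistic regression problem
$$
\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1m\sum_{k=1}^m f_k(x)\Big\},\qquad
f_k(x)=\frac1n\sum_{i\in\mathcal I_k}\log\big(1+e^{-b_i\langle a_i,x\rangle}\big). \tag{1}
$$
The sets $\mathcal I_1,\dots,\mathcal I_m$ split $N=mn$ examples evenly among $m$ nodes, and node 1 is the server. The labels are $b_i=\pm1$. Throughout, $\|a_i\|=1$, as in the experiments of Sokolov et al. [1].

**Statistical similarity.** Let $\varphi(t)=1/(4\cosh^2(t/2))$ be the second derivative of the logistic loss. The Hessian mismatch is
$$
\Delta(x):=\nabla^2f_1(x)-\nabla^2F(x)=\sum_{i=1}^N\varphi(\langle a_i,x\rangle)W_i,\qquad W_i=w_ia_ia_i^\top, \tag{2}
$$
where $w_i=\mathbf 1\{i\in\mathcal I_1\}/n-1/N$. A common regularizer does not change it. We have $\sum_i\|W_i\|\le2$ and $\|\Delta(x)\|\le1/4$. Put
$$
\beta_R=\sup_{\|x\|\le R}\|\Delta(x)\|,\qquad \beta_\infty=\sup_{x\in\mathbb R^d}\|\Delta(x)\|.
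$$

Methods that replace the global Hessian by the server Hessian are fast when these numbers are small, and most of them take an upper bound as input. This includes the distributed accelerated inexact Newton extragradient (AINE) method of [1]. The authors of [1] found that their covariance-based bound hardly decreases with $n$, although the measured mismatch does. They left open how to compute a bound that tracks the actual mismatch.

**Certificates.** Concentration inequalities do not answer this question, because they presuppose a random split. We call a number $\widehat\beta$ computed from the data *valid* if $\widehat\beta\ge\beta_R$. We require validity with high probability on every data set, with the probability taken over the algorithm alone. We call $\widehat\beta$ a *$(C,\delta)$-certificate* if
$$
\beta_R\le\widehat\beta\le C\beta_\infty+\delta. \tag{3}
$$
Such a number is safe to use on the ball. Up to $C$ and $\delta$, it is no larger than the global similarity constant assumed in [1].

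Computing $\beta_R$ is a nonconvex global optimization problem, and a grid search takes $(R/\delta)^{O(d)}$ evaluations. We show that (3) can be achieved in polynomial time for each fixed $R$. Table 1 collects this result and the corresponding lower bounds.

**Table 1.** The cost of certification. The first two lower bounds hold for fixed, sufficiently large $R$. The last row is for $m=2$, $\log_2n+1\le d\le\mathrm{polylog}\,n$, $\log n\le R\le\mathrm{poly}(n)$ and $\tau\ge n^{-1/2}\,\mathrm{polylog}\,n$.

| Quantity | Upper bound | Lower bound | Hardness assumption |
|---|---|---|---|
| Time for a $(6,\delta)$-certificate | $\mathrm{poly}(N,d)\,(16/\delta)^{R^2+3}$ | $(Nd/\delta)^{\Omega(R^2)}$ | Gap-ETH |
| Valid bound on IID data, in fixed polynomial time | $n^{-\Omega(1/R)}$ | $n^{-O(1/R)}$ | exponential continuous LWE |
| Bits to verify $\beta_R\le\tau$ on IID data | $\widetilde O(1+1/(n\tau^4))$ | $\widetilde\Omega(1/(n\tau^4))$ | none |

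### 1.1. Related works

**Distributed optimization under statistical similarity.** Similarity underlies DANE [2], DiSCO [3], statistically preconditioned acceleration [4] and gradient sliding [5]. For a random split, Hendrikx et al. [4] proved that $\beta_R=O((1+R)/\sqrt n)$ with high probability, but they tuned the constant in their experiments. Agafonov et al. [6] gave an optimal inexact second-order method that adapts to the Hessian error by backtracking. Adaptation removes the need to supply the constant. It does not tell us in advance whether a given split is similar.

**Learning with sigmoids.** Shalev-Shwartz et al. [7] approximate sigmoids in a kernel space. This kind of approximation leads to valid bounds of order $n^{-\Theta(1/R)}$ on IID data, so the upper exponent in the second row of Table 1 should be credited to that approach. Our first certificate reaches the exponent $1/2$ for every fixed $R$ and satisfies (3) on every split. Kothari and Livni [8] relate certification to agnostic learning. Diakonikolas et al. [9] prove lower bounds for proper learning of halfspaces that are nearly exponential in the inverse squared margin. Our bound concerns the exponent of $1/\delta$ at a fixed radius. Our use of continuous LWE [10] follows the periodic-label reductions of [11, 12].

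**Communication for testing.** Andoni et al. [13] study two-party closeness testing of discrete distributions. Our protocol combines the MWEM algorithm [14] with the correlated sampling of Braverman and Rao [15], in the spirit of the passage from privacy to replicability in [16]. The lower bound combines the cut-and-paste argument of [17] with the Fisher information approach of [18].

### 1.2. Our contribution

**A certificate that tracks the mismatch.** Theorem 1 gives a $(6,\delta)$-certificate that uses only Hessian values at random points. It rests on Lemma 1, which bounds the mismatch at a point by a Gaussian average of its maxima along rays, with an error exponentially small in the inverse variance.

**Limits on computation.** Theorem 3 shows under Gap-ETH that the exponent in Theorem 1 has the right order. Theorem 4 shows, under a lattice-based assumption, that nearly flat behavior in $n$ is unavoidable in the worst case for cheap certificates when $R$ is large.

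**Limits on communication.** In the regime of Table 1, Theorems 5 and 6 show that a constant number of bits verifies similarity at level $\widetilde O(n^{-1/4})$. Verifying the true rate $\widetilde O(n^{-1/2})$ costs as much as sending the server's data, up to logarithms.

Below, $c$ and $C$ denote positive constants that may change between occurrences, and $\log$ is the natural logarithm. Real inputs are available to any requested precision. In the upper bounds on time, evaluating a scalar function has unit cost.

## 2. Certification by Random Probing

This section and the next concern computation only, so the data may be regarded as stored in one place.

> **Algorithm 1.** Similarity certificate
>
> **Require:** radius $R>0$, accuracy $\delta\in(0,1/2]$, failure probability $\eta\in(0,1/2]$.
> 1. Set $s^2=\pi^2/(8\log(16/\delta))$ and $M=\lceil(16/\delta)^{R^2+2}\log(1/\eta)\rceil$.
> 2. Draw $g_1,\dots,g_M$ independently from $\mathcal N(0,s^2I)$.
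> 3. Place a uniform grid of spacing at most $\delta/2$ on each segment $[0,2g_j]$. Let $\mathcal X$ be the union of the grids.
> 4. **Return** $\widehat\beta=6\max_{x\in\mathcal X}\|\Delta(x)\|+\delta$.

**Theorem 1.** *For every data set with unit-norm features and every split, Algorithm 1 satisfies $\widehat\beta\le6\beta_\infty+\delta$. With probability at least $1-\eta$ it also satisfies $\widehat\beta\ge\beta_R$. The expected number of evaluation points is*
$$
O\big(\sqrt d\,(16/\delta)^{R^2+3}\log(1/\eta)\big).
$$

Plain Gaussian smoothing changes $\Delta$ by $O(s^2)$, which would force $M$ to be exponential in $R^2/\delta$. The next lemma removes this bias by moving along rays. Define
$$
\psi(g)=\max_{0\le t\le2}\|\Delta(tg)\|.
$$

**Lemma 1.** *For all $x\in\mathbb R^d$ and $s>0$,*
$$
\|\Delta(x)\|\le6\,\mathbb E_{g\sim\mathcal N(x,s^2I)}\psi(g)+4e^{-\pi^2/(8s^2)}. \tag{4}
$$

*Proof.* For $\lambda>0$ let $\rho(\lambda,t)=2\operatorname{Re}(\lambda+\mathrm it)^{-2}$. This function is harmonic, homogeneous of degree $-2$, and bounded in absolute value by $2/\lambda^2$. Sums over $k$ and $l$ below run over the odd positive integers.

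Differentiating $\tanh(t/2)=\sum_k4t/(t^2+\pi^2k^2)$ gives
$$
\varphi(t)=\sum_k\rho(\pi k,t)=\sum_kk^{-2}\rho(\pi,t/k). \tag{5}
$$
Möbius inversion applies because the double series converges absolutely. It gives $\rho(\pi,t)=\sum_l\operatorname{mob}(l)\,l^{-2}\varphi(t/l)$, where $\operatorname{mob}(l)\in\{0,\pm1\}$ is the Möbius function. By homogeneity,
$$
\sum_i\rho(\lambda,\langle a_i,g\rangle)W_i=\frac{\pi^2}{\lambda^2}\sum_l\frac{\operatorname{mob}(l)}{l^2}\,\Delta\Big(\frac{\pi g}{\lambda l}\Big).
$$
If $\lambda\ge\pi/2$, every argument of $\Delta$ lies on $[0,2g]$. Since $\sum_ll^{-2}=\pi^2/8$,
$$
\Big\|\sum_i\rho(\lambda,\langle a_i,g\rangle)W_i\Big\|\le\frac{\pi^2}{\lambda^2}\cdot\frac{\pi^2}8\,\psi(g). \tag{6}
$$

Let $U,V$ be independent $\mathcal N(0,s^2)$ variables. The event $E=\{U^2+V^2\le\pi^2/4\}$ has probability $1-p$, where $p=e^{-\pi^2/(8s^2)}$. The mean value property gives
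$$
\mathbb E\big[\rho(\pi k+U,t+V)\mathbf 1_E\big]=(1-p)\rho(\pi k,t).
$$
On the larger event $\{|U|\le\pi/2\}$ we have $|\rho(\pi k+U,\cdot)|\le2\pi^{-2}(k-\frac12)^{-2}$. Hence
$$
\Big|\rho(\pi k,t)-\mathbb E\big[\rho(\pi k+U,t+V)\mathbf 1_{|U|\le\pi/2}\big]\Big|\le\frac{4p}{\pi^2(k-\frac12)^2}. \tag{7}
$$
Since $\sum_k(k-\frac12)^{-2}<4.4$, these errors sum to at most $2p$.

Let $g\sim\mathcal N(x,s^2I)$ be independent of $U$. Because $\|a_i\|=1$, the variable $\langle a_i,g\rangle$ has the law of $\langle a_i,x\rangle+V$. By (2), (5) and (7), the matrix $\Delta(x)$ is within $4p$ of
$$
\sum_k\mathbb E\Big[\mathbf 1_{|U|\le\pi/2}\sum_i\rho(\pi k+U,\langle a_i,g\rangle)W_i\Big].
$$
By (6), this matrix has norm at most $4.4\,(\pi^2/8)\,\mathbb E\psi(g)\le6\,\mathbb E\psi(g)$. ∎

*Proof of Theorem 1.* The upper bound is immediate. The number of points follows from $\mathbb E\|g_j\|\le\sqrt d$.

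For validity we use a Gaussian change of measure, as in PAC-Bayes margin bounds [19]. Write $P_x=\mathcal N(x,s^2I)$. The density $dP_x/dP_0$ has second moment $e^{\|x\|^2/s^2}$ under $P_0$. By the Cauchy–Schwarz inequality, every measurable set $A$ satisfies
$$
P_x(A)\le\big(e^{R^2/s^2}P_0(A)\big)^{1/2}\qquad\text{for all }\|x\|\le R. \tag{8}
$$

Let $p_0=(16/\delta)^{-R^2-2}$. Choose a quantile $q_0$ with $P_0(\psi>q_0)\le p_0\le P_0(\psi\ge q_0)$. With probability at least $1-(1-p_0)^M\ge1-\eta$, we have $q:=\max_j\psi(g_j)\ge q_0$.

On this event, (8) and $e^{R^2/s^2}\le(16/\delta)^{R^2}$ give $P_x(\psi>q)\le\delta/16$ simultaneously for all $\|x\|\le R$. Since $\psi\le1/4$, Lemma 1 yields
$$
\beta_R\le6q+\delta/10+\delta/4.
$$
Finally, $|\varphi'|\le1/10$, so $\Delta$ is $1/5$-Lipschitz and $q\le\max_{x\in\mathcal X}\|\Delta(x)\|+\delta/20$. Thus $\beta_R\le\widehat\beta$. ∎

The same proof covers a ball centered at $x_0$ if the probes are drawn from $\mathcal N(x_0,s^2I)$.

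**Corollary 1.** *Let the features be IID from any distribution on the unit sphere, let $n\ge4$, and take $\delta=n^{-1/2}$. With probability at least $1-\eta$,*
$$
\widehat\beta=O\left(\sqrt{\frac{(1+R^2)\log n+\log(d/\eta)}{n}}\right).
$$

*Proof.* We have $\sum_iw_i=0$ and $\sum_iw_i^2\le1/n$. Fix a point $x$ and a function $h$ with $|h|\le h_0$. Then $\sum_ih(\langle a_i,x\rangle)W_i$ has expected Frobenius norm at most $h_0/\sqrt n$, and replacing $a_i$ changes this norm by at most $2h_0|w_i|$.

For a finite set $\mathcal X$ independent of the data, McDiarmid's inequality and a union bound give
$$
\max_{x\in\mathcal X}\Big\|\sum_ih(\langle a_i,x\rangle)W_i\Big\|=O\Big(h_0\sqrt{\log(2|\mathcal X|/\eta)/n}\Big) \tag{9}
$$
with probability at least $1-\eta/2$. Take $h=\varphi$, and bound $|\mathcal X|$ by Theorem 1 and Markov's inequality. ∎

### 2.1. Certificates with a smaller budget

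With fewer probes we can still obtain a valid bound, at a slower rate. We use the Fourier representation of the logistic density,
$$
\varphi(t)=\int_0^\infty\kappa(\omega)\cos(\omega t)\,d\omega,\qquad
\kappa(\omega)=\frac{\omega}{\sinh\pi\omega},\qquad
\frac{e^{-\pi\omega}}\pi\le\kappa(\omega)\le Ce^{-3\omega}. \tag{10}
$$
In particular, $\int_0^\infty\kappa=1/4$.

**Theorem 2.** *Let $K\ge1$, $n\ge2$ and $\eta\in(0,1/2]$. There is an algorithm with running time $n^{K+1}\log(1/\eta)\,\mathrm{poly}(N,d)$ whose output is valid with probability at least $1-\eta$ on every data set. On IID data, with probability at least $1-\eta$,*
$$
\widehat\beta=O\Big(n^{-2\sqrt K/R}+n^{-1/4}\sqrt{K\log(n/\eta)}\Big).
$$

*Proof.* Set $s^2=R^2/(K\log n)$ and $\Omega=\sqrt{K/2}\,(\log n)/R$. We use the classical truncated deconvolution
$$
h(t)=\int_0^\Omega\kappa(\omega)e^{s^2\omega^2/2}\cos(\omega t)\,d\omega.
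$$
Then $|h|\le n^{1/4}/4$. For $V\sim\mathcal N(0,s^2)$,
$$
|\mathbb Eh(t+V)-\varphi(t)|\le\epsilon:=\int_\Omega^\infty\kappa=O\big(n^{-2\sqrt K/R}\big).
$$
Hence $\psi_h(g)=\|\sum_ih(\langle a_i,g\rangle)W_i\|$ satisfies $\|\Delta(x)\|\le\mathbb E_{P_x}\psi_h+2\epsilon$ and $\psi_h\le n^{1/4}$.

Draw $\lceil n^{K+1}\log(1/\eta)\rceil$ probes from $P_0$, let $q=\max_j\psi_h(g_j)$, and return
$$
\widehat\beta=q+n^{-1/4}+2\epsilon.
$$
Repeat the quantile argument with $p_0=n^{-K-1}$. By (8), with probability at least $1-\eta$ we have $P_x(\psi_h>q)\le n^{-1/2}$ throughout the ball. This proves validity. The IID bound follows from (9). ∎

## 3. Lower Bounds on Computation

### 3.1. Arbitrary splits

We use the Gap Exponential Time Hypothesis [20, 21] in its randomized, bounded-occurrence form.

**Assumption 1 (Gap-ETH).** There are constants $\gamma\in(0,1)$, $c_0>0$ and $D$ with the following property. Consider 3-CNF formulas on $v_0$ variables, with three distinct variables per clause and each variable in at most $D$ clauses. No randomized algorithm running in time $O(2^{c_0v_0})$ distinguishes, with success probability $2/3$, satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

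**Theorem 3.** *Under Assumption 1, there are $c,R_*>0$ such that the following holds for every fixed $R\ge R_*$ and every constant $C\ge1$. No randomized algorithm computes a $(C,\delta)$-certificate with probability at least $0.9$ on all inputs in time $O((Nd/\delta)^{cR^2})$, even for $m=2$.*

The reduction encodes parities in the features, so we first bound their correlation with $\varphi$. For independent uniform signs $\varepsilon_i$, let
$$
\Phi_k(b)=\mathbb E\big[\varepsilon_1\cdots\varepsilon_k\,\varphi\big(b(\varepsilon_1+\dots+\varepsilon_k)\big)\big].
$$

**Lemma 2.** *For even $k\ge2$ and $0<b\le1$, we have $|\Phi_k(b)|\ge e^{-5/b}/(7\sqrt k)$.*

*Proof.* By (10), $|\Phi_k(b)|=\int_0^\infty\kappa(\omega)\sin^k(b\omega)\,d\omega$. Restrict the integral to $b\omega\in[\pi/2-k^{-1/2},\pi/2]$. On this interval $\sin^k(b\omega)\ge1/2$ and $\kappa(\omega)\ge e^{-5/b}/\pi$. Its length in $\omega$ is at least $k^{-1/2}$. ∎

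*Proof of Theorem 3.* We fix $R$ and let the size of the formula grow.

*Step 1: parity equations.* Encode truth values by signs, with $-1$ meaning true. For each clause, write the seven checks stating that the product of a nonempty subset of its literals equals $-1$. A satisfied clause fails exactly three checks, and a violated clause fails all seven.

We turn the shorter checks into equations on three variables, using fresh variables for each check:

- replace $z_iz_j=y$ by $z_iuu'=y$ and $z_juu'=1$;
- replace $z_i=y$ by $z_iuu'=y$, $z_iu'u''=y$ and $z_iu''u=y$.

With the best choice of the fresh variables, a passed check violates no equation and a failed check violates exactly one.

We obtain $J$ equations $\prod_{i\in S_e}z_i=y_e$, sixteen per clause, on $v\le3J$ variables. Here $J\le6Dv_0$, and each equation shares a variable with at most $18D$ others. Put
$$
t_e(z)=y_e\prod_{i\in S_e}z_i,\qquad p(z)=\frac1J\sum_et_e(z).
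$$
In the satisfiable case, $p(z^*)=5/8$ for some $z^*\in\{\pm1\}^v$. In the other case, $p\le5/8-\gamma/2$ on $\{\pm1\}^v$. Since $p$ is odd and multilinear, it follows that $|p|\le5/8-\gamma/2$ on $[-1,1]^v$.

*Step 2: amplification.* Let $Z_j(z)$ be the sum of $\prod_{e\in I}t_e(z)$ over all families $I$ of $j$ equations with pairwise disjoint variables. Set $Z(z,\zeta)=\sum_j\zeta^jZ_j(z)$. We claim that for $z\in[-1,1]^v$ and sufficiently small complex $\zeta$,
$$
Z(z,\zeta)=\exp\big(\zeta Jp(z)+O(J|\zeta|^2)\big), \tag{11}
$$
with constants depending only on $D$.

This follows from the standard induction for polymer partition functions, due to Dobrushin [22]. For a set $\mathcal U$ of equations, let $Z[\mathcal U]$ be the same sum over families inside $\mathcal U$. We show by induction on $|\mathcal U|$ that $Z[\mathcal U]\ne0$ and
$$
\big|Z[\mathcal U]/Z[\mathcal U\setminus e]-1\big|\le2|\zeta|\qquad\text{for all }e\in\mathcal U.
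$$
Let $\mathcal U'$ be obtained by deleting $e$ and all equations meeting it. Then
$$
\frac{Z[\mathcal U]}{Z[\mathcal U\setminus e]}=1+\zeta t_e(z)\frac{Z[\mathcal U']}{Z[\mathcal U\setminus e]}=1+\zeta t_e(z)+O(|\zeta|^2),
$$
because the second quotient is a product of at most $18D$ reciprocals of ratios covered by the induction hypothesis. This completes the induction. Multiplying $J$ such ratios proves (11) and shows that $Z>0$ for small real $\zeta$.

Now put
$$
A=(960/\gamma)^2,\qquad \zeta=A/R^2,\qquad \lambda=\zeta J.
$$
Choose $R_*$ so large that (11) holds on the circle of radius $\zeta$, with error term at most $\gamma\lambda/16$. In the unsatisfiable case, Cauchy's estimate gives
$$
\zeta^j|Z_j(z)|\le e^{\lambda(5/8-7\gamma/16)}\qquad\text{for all }j\text{ and all }z\in[-1,1]^v. \tag{12}
$$

In the satisfiable case, positivity gives
$$
\sum_{j\text{ even}}\zeta^jZ_j(z^*)=\tfrac12\big(Z(z^*,\zeta)+Z(z^*,-\zeta)\big)\ge\tfrac12e^{\lambda(5/8-\gamma/16)}.
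$$
Since $\zeta^j|Z_j|\le\lambda^j/j!$, the terms with $j=0$ or $j>8\lambda$ contribute at most 2. Hence, for large $J$, some even $j\in[2,8\lambda]$ satisfies
$$
\zeta^jZ_j(z^*)\ge e^{\lambda(5/8-\gamma/8)}. \tag{13}
$$

*Step 3: the features.* Fix an even $j\in[2,8\lambda]$. Put $k=3j$ and $d=v+1$, and let $\mathbf e_0,\dots,\mathbf e_v$ be the standard basis. Select each equation independently with probability $\zeta/(1+\zeta)$. If the selected family $I$ consists of $j$ disjoint equations, let $S$ be its set of $k$ variables, draw uniform signs $\varepsilon_i$, and set
$$
y=\prod_{e\in I}y_e\prod_{i\in S}\varepsilon_i,\qquad
a=\frac1{\sqrt2}\Big(\mathbf e_0+\frac1{\sqrt k}\sum_{i\in S}\varepsilon_i\mathbf e_i\Big).
$$
Otherwise, let $a=\mathbf e_0$ and let $y$ be an independent uniform sign. In both cases $\|a\|=1$ and $y$ is uniform. Define
$$
G(x)=\mathbb E\big[y\,\varphi(\langle a,x\rangle)\,aa^\top\big],\qquad \theta=(1+\zeta)^{-J}e^{\lambda(5/8-5\gamma/16)}.
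$$
Note that $\theta\ge e^{-0.7\lambda}$.

For every $\xi\in\mathbb R^d$,
$$
\mathbb E\big[ye^{\mathrm i\langle a,\xi\rangle}\big]=\frac{\zeta^j\,\mathrm i^k e^{\mathrm i\xi_0/\sqrt2}}{(1+\zeta)^J}\,
Z_j\Big(\sin\frac{\xi_1}{\sqrt{2k}},\dots,\sin\frac{\xi_v}{\sqrt{2k}}\Big).
$$
The entries of $\mathbb E[ye^{\mathrm i\langle a,\xi\rangle}aa^\top]$ are, up to sign, the second derivatives of this expression. On the cube, every partial derivative of a multilinear polynomial is bounded by the polynomial's supremum there. Thus each entry has modulus at most $\zeta^j(1+\zeta)^{-J}\max|Z_j|$.

In the unsatisfiable case, (10) and (12) therefore give, for large $J$,
$$
\sup_{x\in\mathbb R^d}\|G(x)\|\le d\,\theta e^{-\gamma\lambda/8}\le\theta e^{-\gamma\lambda/16}. \tag{14}
$$

In the satisfiable case, take $j$ from (13) and $x=(0,Rz^*/\sqrt v)$, so that $\|x\|=R$. With $b=R/\sqrt{2kv}$,
$$
G_{00}(x)=\tfrac12(1+\zeta)^{-J}\zeta^jZ_j(z^*)\,\Phi_k(b).
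$$
For large $J$ we have $b\le1$. Moreover, $k\le24\lambda$ and $v\le3\lambda/\zeta$, so $5/b\le60\lambda/\sqrt A=\gamma\lambda/16$. Lemma 2 gives
$$
\|G(x)\|\ge\frac{\theta e^{\gamma\lambda/8}}{14\sqrt k}\ge\theta e^{\gamma\lambda/16}. \tag{15}
$$

*Step 4: sampling and decision.* Let $\delta=e^{-\lambda}=o(\theta)$ and $n=\lceil e^{3\lambda}\rceil$. Give node 1 a sample of $n$ independent features conditioned on $y=1$, and give node 2 such a sample conditioned on $y=-1$. Then $\mathbb E\Delta=G$.

The superlevel sets of $a\mapsto\varphi(\langle a,x\rangle)$ are slabs, which have VC dimension $O(d)$. Integrating the VC bound over the levels and summing over matrix entries gives
$$
\mathbb E\sup_{x\in\mathbb R^d}\|\Delta(x)-G(x)\|=O\big(d^2\sqrt{d/n}\big)=o(\delta).
$$

By (14) and (15), with probability $0.9-o(1)$ the computed certificate is below $\theta$ in the unsatisfiable case. With the same probability it is above $\theta$ in the satisfiable case, for the right $j$. We try every even $j\in[2,8\lambda]$ and take a majority of $O(\lambda)$ independent runs for each. This decides the formula.

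Since $Nd/\delta\le e^{5\lambda}$, one run takes time $O(e^{5cAJ})$. Generating its input takes time $e^{O(AJ/R^2)}$. Recall that $J\le6Dv_0$. For small $c$ and large $R_*$, the total time is $O(2^{c_0v_0})$, which contradicts Assumption 1. ∎

### 3.2. IID splits

One may ask for less than (3): a valid bound that has to be small only when the data are IID. To limit such bounds we use an average-case assumption.

**Assumption 2 (exponential hardness of continuous LWE).** There is $c_1>0$ such that no randomized algorithm running in time $O(e^{c_1r})$ distinguishes the following two sources with constant advantage for all large $r$. Both produce independent pairs $(u,\vartheta)$ with $u\sim\mathcal N(0,I_r)$.

- In the null source, $\vartheta$ is uniform modulo $2\pi$ and independent of $u$.
- In the planted source, $\vartheta=6\sqrt r\langle u,w\rangle+\xi \pmod{2\pi}$. Here $\xi\sim\mathcal N(0,1)$, and $w$ is a uniformly random unit vector shared by all pairs.

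These parameters lie in the range where Bruna et al. [10] give a polynomial-time quantum reduction from worst-case lattice problems. Assumption 2 is the exponential-time form of that hardness statement.

**Theorem 4.** *Under Assumption 2, there is $C_1$ such that the following holds for $m=2$ and all fixed $K\ge1$ and $R\ge C_1K$. No algorithm running in time $O((nd)^K)$ has both of these properties:*

1. *On every data set, $\widehat\beta\ge\beta_R$ with probability at least $0.9$.*
2. *For all large $n$ and all IID unit-norm features in dimension $d\le n$, $\widehat\beta\le n^{-C_1K/R}$ with probability at least $0.9$.*

*Proof.* Take $C_1=\max\{100,300/c_1\}$, $n=\lceil e^{c_1r/(2K)}\rceil$ and $d=r+2$. From each pair $(u,\vartheta)$, draw a sign $y$ with conditional mean $\cos\vartheta$. If $\|u\|^2\le4r$, set
$$
a=\frac1{\sqrt2}\Big(1,\ \frac u{2\sqrt r},\ \sqrt{1-\|u\|^2/(4r)}\Big).
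$$
Otherwise set $a=\mathbf e_0$. By the chi-square tail bound, this happens with probability at most $e^{-0.8r}$.

Under both sources, $|\mathbb Ey|\le e^{-18r}$. Thus $3n$ pairs contain at least $n$ of each sign with probability $1-o(1)$. Give the first $n$ features with $y=1$ to node 1 and the first $n$ with $y=-1$ to node 2. Under the null source these data are IID, so property 2 applies.

Under the planted source, let $x=(0,Rw,0)$, $Y=\langle u,w\rangle$, $g=6\sqrt r$ and $b=R/\sqrt{8r}$. Outside the truncation event, $\langle a,x\rangle=bY$. Also, $\mathbb E[y\mid u]=e^{-1/2}\cos(gY)$. For large $r$ we have $b\le1$, and (10) gives
$$
\mathbb E[y\varphi(bY)]=\frac{e^{-1/2}}2\int_0^\infty\kappa(\omega)\Big(e^{-(g-b\omega)^2/2}+e^{-(g+b\omega)^2/2}\Big)d\omega\ge c\,e^{-54r/R}.
$$
The inequality follows by keeping only $\omega\in[g/b-1,g/b]$. Accounting for truncation, the imbalance of $y$ and sampling error, with probability at least $0.98$ we obtain
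$$
\beta_R\ge\Delta_{00}(x)\ge c\,e^{-54r/R}-O\big(e^{-0.8r}+n^{-1/2}\big).
$$
Here $54/R\le0.54$ and $e^{-54r/R}\ge n^{-108K/(c_1R)}\ge n^{-0.36}$. So the first term dominates, and $\beta_R>n^{-C_1K/R}$ for large $r$.

By property 1, comparing $\widehat\beta$ with $n^{-C_1K/R}$ distinguishes the two sources in time $O(e^{c_1r})$. This contradicts Assumption 2. ∎

For a sufficiently large fixed polynomial time budget, Theorems 2 and 4 thus give an optimal decay exponent of order $1/R$ as $R$ grows. They leave a gap in its dependence on the degree of that polynomial.

## 4. Communication Cost of Certification

We now allow unlimited local computation and shared randomness, and we count the bits exchanged. A protocol is a *$\tau$-test* if it has two properties:

- It accepts every fixed data set with $\beta_R>\tau$ with probability at most $0.1$.
- It accepts IID data from any distribution on the unit sphere with probability at least $0.9$.

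**Theorem 5.** *Let $R\ge1$, $\tau\le1/2$ and $H=Cd\log(R/\tau)$, where $C$ is a sufficiently large absolute constant. Suppose that $\tau\ge C\sqrt{(H+\log m)/n}$. Then there is a $\tau$-test in which the server broadcasts*
$$
O\Big(\log m+\frac{H^3(H+\log m)}{n\tau^4}\Big)
$$
*bits and each worker returns one bit.*

The server draws a random summary of its data from a distribution that changes little when the data are resampled. A worker with similar data can then recover the summary from a short hash.

*Proof.* *Discretization.* Put $\alpha=\tau/300$. Let $\mathcal Q$ consist of the functions
$$
a\mapsto\pm\varphi(\langle a,x\rangle)\langle a,v\rangle^2,
$$
where $x$ and $v$ range over $\alpha$-nets of the radius-$R$ ball and the unit sphere. Round the features to an $(\alpha/R)$-net $\mathcal A$ of the sphere. The nets can be chosen so that $\log|\mathcal Q|,\log|\mathcal A|\le H$.

Let $P_k$ be the empirical distribution of the rounded features at node $k$. Write $Pq$ for the mean of $q$ under $P$, and put $\|P-P'\|_{\mathcal Q}=\max_{q\in\mathcal Q}(Pq-P'q)$. The functions above have Lipschitz constants at most $1/10$, $1/2$ and $R$ in $x$, $v$ and $a$, respectively. Hence
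$$
\beta_R\le\max_k\|P_1-P_k\|_{\mathcal Q}+4\alpha. \tag{16}
$$
On IID data, Hoeffding's inequality shows that with probability at least $0.99$,
$$
\max_k\|P_1-P_k\|_{\mathcal Q}\le\epsilon:=3\sqrt{(H+\log m)/n}\le\alpha. \tag{17}
$$

*The summary.* Let $T=\lceil H/\alpha^2\rceil$. Given $P$, generate $\sigma=(q_1,\dots,q_T)$ as follows. At step $t$, form the distribution $\nu_t\propto\exp(\alpha\sum_{t'<t}q_{t'})$ on $\mathcal A$. Draw $q_t\in\mathcal Q$ with probability proportional to $\exp((H/\alpha)(Pq-\nu_tq))$. Call the law of the sequence $\Gamma_P$. The average $\bar\nu_\sigma=T^{-1}\sum_t\nu_t$ depends only on $\sigma$.

By the Gibbs variational formula, the conditional mean of $Pq_t-\nu_tq_t$ is at least $\|P-\nu_t\|_{\mathcal Q}-\alpha$. The exponential weights regret bound gives $\sum_t(Pq_t-\nu_tq_t)\le H/\alpha+\alpha T\le2\alpha T$. By convexity, $\mathbb E\|P-\bar\nu_\sigma\|_{\mathcal Q}\le3\alpha$. Therefore
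$$
\Gamma_P\big(\|P-\bar\nu_\sigma\|_{\mathcal Q}>100\alpha\big)\le0.03. \tag{18}
$$

Under (17), each one-step log-likelihood ratio of $\Gamma_{P_1}$ to $\Gamma_{P_k}$ lies in $[-u,u]$, where $u=2H\epsilon/\alpha$. By Hoeffding's lemma, its conditional mean under $\Gamma_{P_1}$ is at most $u^2/2$. Azuma's inequality and a union bound show that, with probability at least $0.99$ over $\sigma\sim\Gamma_{P_1}$,
$$
\Gamma_{P_1}(\sigma)\le e^{\Lambda}\Gamma_{P_k}(\sigma)\quad\text{for all }k,\qquad \Lambda:=Tu^2+\log(100m). \tag{19}
$$

*The protocol.* The nodes share a unit-intensity Poisson process of points $(\sigma,h,t)\in\mathcal Q^T\times[0,\infty)^2$. The server takes the point of smallest $t$ with $h\le\Gamma_{P_1}(\sigma)$. Its sequence has law $\Gamma_{P_1}$, and its time is at most 5 with probability above $0.99$. The server broadcasts an independent shared random hash of $\sigma$, with $\lceil500me^\Lambda\rceil$ possible values. This takes $O(\Lambda)$ bits, which is the claimed bound.

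Worker $k$ lists the points with $t\le5$ and $h\le e^\Lambda\Gamma_{P_k}(\sigma')$. It approves if some listed sequence $\sigma'$ has the announced hash and satisfies $\|P_k-\bar\nu_{\sigma'}\|_{\mathcal Q}\le101\alpha$. The server checks the same inequality for $P_1$ and its own $\sigma$. The test accepts if all nodes approve.

On any data set, each list has expected length $5e^\Lambda$. So the probability that any listed sequence different from $\sigma$ has the announced hash is at most $0.01$. Outside this event, acceptance and (16) imply $\beta_R\le206\alpha<\tau$.

On IID data, the test accepts whenever (17) and (19) hold, the event in (18) does not occur, and the selected time is at most 5. This has probability at least $0.94$. ∎

The protocol enumerates exponentially large sets, so it is not computationally efficient. The next theorem shows that, for large $R$, its dependence on $n$ and $\tau$ cannot be improved beyond logarithms.

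**Theorem 6.** *There are absolute constants $c,C>0$ such that the following holds. Let $m=2$, $R\ge1$, $d\ge\log_2n+1$ and $C/\sqrt n\le\tau\le c$. Every $\tau$-test that exchanges at most $B$ bits, in any number of rounds, satisfies*
$$
B+\log n\ge\frac{c\,\tau^{-4R/(R+30)}}{n\log^5n}.
$$
*If $R\ge\log n$, the right side is $\Omega(1/(n\tau^4\log^5n))$.*

*Proof.* *The distributions.* Let $r$ be the largest integer such that
$$
\tau\le\tau_r:=\frac{e^{-5-10r/R}}{224\,r\,2^{r/2}},
$$
and put $Q=2^r$. The assumptions give $r\ge3$ and $Q\le n$. Since $\tau>\tau_{r+1}\ge c\tau_r$ and $e^{10r/R}\le Q^{15/R}$,
$$
Q^2\ge c\,r^{-4}\tau^{-4R/(R+30)}. \tag{20}
$$

Use the features $a=(1,u/\sqrt r)/\sqrt2$ with $u\in\{\pm1\}^r$, padded with zeros. Let $\mathcal S$ be the family of nonempty even subsets of $\{1,\dots,r\}$, and let $\chi_S(u)=\prod_{i\in S}u_i$. Define
$$
p_\theta(u)=\frac1Q\Big(1+\sum_{S\in\mathcal S}\theta_S\chi_S(u)\Big),\qquad
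\Theta=\Big\{\theta:\ \max_u\Big|\sum_S\theta_S\chi_S(u)\Big|\le\frac12\Big\}.
$$

Let $\Pi$ consist of all random coins, the transcript and the decision. For $\theta\in\Theta$, let $\mathcal J(\theta)$ be the Fisher information matrix of $\Pi$ when both nodes sample from $p_\theta$. We bound its trace from both sides.

*The trace must be large.* Draw $\theta$ uniformly from $[-h,h]^{\mathcal S}$, where $h=1/(8\sqrt{rQ})$, and fix $S$. By Hoeffding's inequality and a union bound over $u$, with probability at least $1/2$ the other coordinates satisfy
$$
\max_u\Big|\sum_{S'\ne S}\theta_{S'}\chi_{S'}(u)\Big|\le1/4.
$$
In that case the whole segment obtained by varying $\theta_S\in[-h,h]$ lies in $\Theta$. Denote its endpoints by $\theta^+$ and $\theta^-$.

Suppose that the two nodes sample from opposite endpoints. Take $b=\min\{1,R/(2r)\}$ and $x=(0,b\sqrt{2r}\,\mathbf 1_S)$. Then $\|x\|\le R$, and Lemma 2 gives
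$$
|\mathbb E\Delta_{00}(x)|=\tfrac12h\,|\Phi_{|S|}(b)|\ge2\tau_r\ge2\tau.
$$
Since $\tau\ge C/\sqrt n$, we have $\beta_R>\tau$ with probability at least $0.99$. So the test accepts with probability at most $0.11$.

Write $P_{++},P_{+-},P_{-+},P_{--}$ for the laws of $\Pi$ under the four choices of endpoints. For fixed coins, the inputs producing a given transcript form a rectangle. Thus the densities satisfy $P_{++}P_{--}=P_{+-}P_{-+}$.

Apply Cauchy–Schwarz to the right side on accepting transcripts and to the left side on rejecting ones. This gives $\int\sqrt{P_{++}P_{--}}\le0.11+0.1$. Consequently,
$$
1\le\big\|\sqrt{P_{++}}-\sqrt{P_{--}}\big\|_2^2\le\frac h2\int_{-h}^h\mathcal J_{SS}(\theta)\,d\theta_S.
$$
Averaging over the other coordinates and summing over $S$, we obtain
$$
\sup_{\theta\in\Theta}\operatorname{tr}\mathcal J(\theta)\ge\frac{|\mathcal S|}{2h^2}\ge c\,rQ^2. \tag{21}
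$$

*A short transcript has small trace.* Fix $\theta\in\Theta$. Let $X_u$ count the occurrences of $u$ among the $2n$ samples, and put $D_u=\mathbb E[X_u\mid\Pi]-\mathbb EX_u$. Since $\sum_u\chi_S(u)=0$, the score of $\Pi$ in coordinate $S$ is
$$
\sum_u\frac{\chi_S(u)D_u}{Qp_\theta(u)}.
$$
Parseval's identity gives $\operatorname{tr}\mathcal J(\theta)\le4Q\sum_u\mathbb ED_u^2$.

By Bernstein's inequality, $|X_u-\mathbb EX_u|\le t:=C\sqrt{n/Q}\,\log n$ except with probability $n^{-4}$. Clipping at $\pm t$ and applying Pinsker's inequality yields
$$
\mathbb ED_u^2\le4t^2I(X_u;\Pi)+8n^{-2}.
$$

Let $X=(X_u)_u$. Subadditivity of conditional entropy bounds $\sum_uI(X_u;\Pi)$ by $I(X;\Pi)$ plus the relative entropy between the law of $X$ and the product of its marginals. The first term is $O(B+1)$, since the coins are independent of the data.

The second term can only increase if the marginals are replaced by Poisson laws with the same means. The multinomial law of $X$ is that Poisson product conditioned on its sum being $2n$. Thus the second term is at most $-\log\mathbb P(\mathrm{Poisson}(2n)=2n)=O(\log n)$. Altogether,
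$$
\operatorname{tr}\mathcal J(\theta)\le Cn\log^2n\,(B+\log n).
$$

Combining this with (20), (21) and $r\le\log_2n$ proves the first claim. For $R\ge\log n$, the factor $\tau^{120/(R+30)}$ is at least $e^{-60}$, which proves the second. ∎

## 5. Application to Distributed Optimization

Add the regularizer $\frac\mu2\|x\|^2$ to (1), with $0<\mu\le1/2$, and run Algorithm 1 with $\delta=\mu$. On every split,
$$
1+\widehat\beta/\mu\le2+6\beta_\infty/\mu.
$$
Thus using the certificate in place of the unknown constant $\beta_\infty$ changes the usual round bounds only by a constant factor.

For the problem constrained to the ball, suppose that $\widehat\beta$ is valid. Then the objective is $1$-smooth and $\mu/(\mu+2\widehat\beta)$-strongly convex relative to $f_1+\frac{\mu+\widehat\beta}2\|\cdot\|^2$. The preconditioned gradient method therefore needs $O((1+\widehat\beta/\mu)\log(1/\varepsilon))$ rounds [4, Section 1.1], and this guarantee is known before the run.

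Restarted distributed AINE uses similarity at its query points. If these points stay in the certified ball, which the server can check, then [1, Corollary 1] with the parameter $\widehat\beta$ gives
$$
T=O\left(\Big(\frac{LR_0}\mu\Big)^{2/7}+\Big(1+\sqrt{\frac{\beta_\infty}\mu}\Big)\log\frac{\mu R_0^2}\varepsilon\right)
$$
rounds. Here $L$ is the Lipschitz constant of the Hessian, and $R_0$ bounds the initial distance to the solution. Neither bound requires a random split. Neither includes the cost of computing the certificate.

## 6. Conclusion

For logistic regression with unit-norm features, we gave a similarity certificate that is valid on a ball and is bounded by six times the global mismatch plus any prescribed $\delta$. It runs in polynomial time for each fixed radius and attains the rate $\widetilde O(n^{-1/2})$ on IID data. This answers the question raised in [1] on bounded domains.

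The method is not practical for large radii, and under Gap-ETH its exponent cannot be reduced by more than a constant factor. In the regime of Table 1, verifying the statistical rate also takes nearly as much communication as transmitting a local data set. Certifying similarity can therefore be much harder than exploiting it, which supports adaptive methods such as [6] when no advance guarantee is needed. It remains open whether the communication bound of Theorem 5 can be attained in polynomial time.
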